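# Gradient Estimation for Constrained and Penalized Distributionally Robust Risk: Sharp Rates, a Phase Transition, and Oracle Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation, from $n$ samples, of the gradient of a distributionally robust risk that has both a divergence constraint and a divergence penalty. For the $\chi^2$ divergence, Levy, Carmon, Duchi and Sidford (2020) showed that the mini-batch gradient has variance $O(1/n)$ under a penalty alone, and that its variance need not decay under a constraint alone. They asked whether adding the penalty to the constraint restores the $O(1/n)$ bound. We settle this question. For losses in $[0,B]$, radius $\rho$ and penalty weight $\lambda$, the worst-case variance is $\Theta(1/n)$ if $\lambda\ge B/(1+2\rho)$, and $\Theta(1/\sqrt n)$ for every smaller $\lambda>0$. We determine its dependence on all the parameters up to universal constants. The same expression is the minimax mean-squared error (MSE), so no other estimator is more accurate in the worst case. We then locate the corresponding threshold for general pairs of divergences, and find that a Kullback–Leibler penalty restores the $1/n$ rate for every $\lambda>0$. Finally, we show that the cost of a gradient oracle with bias $\delta$ jumps from $O(\log^2(1/\delta))$ to $\Theta(\delta^{-2})$ at the $\chi^2$ threshold.

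## 1 Introduction

A model with a small average loss can perform poorly on a subpopulation, or after a modest shift in the data distribution. *Distributionally robust optimization* (DRO) guards against these failures by letting an adversary reweight the data (Ben-Tal et al. 2013; Hashimoto et al. 2018; Duchi and Namkoong 2021). The adversary can be limited by a *constraint* on the divergence from the data distribution, or by a *penalty* on that divergence. A constraint specifies which shifts the model must withstand. A penalty makes the objective smooth when the losses are smooth, which accelerated gradient methods require. It is therefore natural to use both.

At scale, the adversary's problem is solved on a mini-batch, and the reweighted gradient is passed to a stochastic gradient method. The benefit of a larger batch depends on how fast the variance of this estimator decays. The usual $1/n$ law cannot be taken for granted, because each weight depends on the whole batch. Levy et al. (2020, Proposition 2) proved this law for the $\chi^2$ penalty, and showed in their Proposition 6 that it fails for the $\chi^2$ constraint. In their Section 3.2 they write: "Whether Proposition 2 holds when adding a $\chi^2$ penalty to the $\chi^2$ constraint remains an open question."

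**Table 1:** Guarantees for gradient estimation from $n$ samples, with the other parameters fixed. OCE denotes the optimized certainty equivalent, which is the dual form of a divergence penalty.

| Reference | Constraint | Penalty | Bound type | Rate |
|---|---|---|---|---|
| Levy et al. 2020 | none | $\chi^2$ | variance | $O(1/n)$ |
| Levy et al. 2020 | $\chi^2$ | none | variance | $\Omega(1)$ |
| Gupte et al. 2026 | none | smooth OCE | MSE | $O(1/n)$ |
| This work | $\chi^2$ | $\chi^2$, $\lambda\ge\frac{B}{1+2\rho}$ | variance, MSE, minimax | $\Theta(1/n)$ |
| This work | $\chi^2$ | $\chi^2$, $\lambda<\frac{B}{1+2\rho}$ | variance, MSE, minimax | $\Theta(1/\sqrt n)$ |
| This work | general | general | variance, MSE | $\Theta(1/n)$ or $\Theta(1/\sqrt n)$, on either side of a threshold |

**Our contributions.** Our main contribution is the order of the worst-case variance for the constrained and penalized $\chi^2$ risk, for all $n,\rho,\lambda$ and $B$ (Theorem 3). It shows that the bound of Levy et al. extends to this risk if and only if $\lambda\ge B/(1+2\rho)$. It also shows that the mini-batch estimator is minimax optimal throughout.

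Next, we allow the constraint and the penalty to use different divergences, and identify the threshold that separates the two rates (Theorem 5).

Finally, we quantify the effect of the transition on low-bias gradient oracles, such as those built by multilevel Monte Carlo (Theorem 6).

**Related work.** Namkoong and Duchi (2016) gave a primal-dual method for divergence constraints, whose cost grows with the size of the training set. Ghosh, Squillante and Wollega (2018) used mini-batch gradients with growing batches. Jin et al. (2021) analyzed penalized non-convex DRO by treating the dual variable as a decision variable. Duchi and Namkoong (2021) obtained rates for estimating the value of the constrained risk.

The closest works are Levy et al. (2020) and Gupte, Prashanth and Bhat (2026). Both use the fact that a change in the normalizing constant moves all the weights in the same direction. Levy et al. combine it with the Efron–Stein inequality. Gupte et al. use it to compare batch weights with population weights, and the first two parts of our Lemma 1 follow the proof of their Lemma 6. Our setting differs in three respects: i) a constraint adds a second multiplier, which moves some weights up and others down; ii) our bounds are two-sided in every parameter; iii) our $\chi^2$ lower bounds apply to all estimators. The rare outlier in one of our hard instances is adapted from the example of Levy et al. for $\lambda=0$.

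**Preliminaries.** For a distribution $\mu$, we write $\mu(f)$ or $\mu f$ for $\int f\,d\mu$. A *density* is a function $w\ge0$ with $\mu(w)=1$. We write $a^+=\max\{a,0\}$ and $\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise.

Fix $B,G,\rho,\lambda>0$. An *instance* consists of a distribution $P$, a point $x$ in a convex subset of a Euclidean space, and a loss $\ell(\cdot\,;\xi)$ on that set that is convex, $G$-Lipschitz and $[0,B]$-valued. We abbreviate $\ell(x;\xi)$ to $\ell$, and let $g=g(\xi)$ be a measurable choice of subgradient at $x$ with $\|g\|\le G$. The empirical distribution of $n$ independent samples from $P$ is $P_n$.

## 2 Robust Risk with a Constraint and a Penalty

The constraint and the penalty are specified by functions $\phi$ and $\psi$. The following assumption is in force throughout.

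**Assumption 1.** The functions $\phi,\psi:[0,\infty)\to[0,\infty)$ are continuous and vanish at $1$. They have continuous, positive second derivatives on $(0,\infty)$, and $\phi'(w),\psi'(w)\to\infty$ as $w\to\infty$. Moreover, $\phi'(0+)$ is finite, and $\psi''$ is bounded away from zero on bounded sets.

**Definition 1** (Levy et al. 2020, eq. (5)). The robust risk under a distribution $\mu$ is
$$
\mathcal L(x;\mu)=\max\big\{\mu(w\ell)-\lambda\,\mu(\psi(w)) \;:\; w\ge0,\ \mu(w)=1,\ \mu(\phi(w))\le\rho\big\}.
$$

### 2.1 Examples of Divergences

**Example 1** ($\chi^2$). The function $(w-1)^2/2$ is admissible both as $\phi$ and as $\psi$.

**Example 2** (Cressie–Read). The function $(w^k-kw+k-1)/(k(k-1))$ is admissible as $\phi$ for $k>1$, and as $\psi$ for $1<k\le2$.

**Example 3** (Kullback–Leibler). The function $w\log w-w+1$ is admissible as $\psi$.

**Characterization of the optimal weights.** For a multiplier $\nu\ge0$, let
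$$
h_\nu=\lambda\psi+\nu\phi,\qquad u_\nu(y)=\sup_{w\ge0}\{wy-h_\nu(w)\}.
$$
Then $u_\nu'(y)=0$ for $y\le h_\nu'(0+)$, and $u_\nu'$ is the inverse of $h_\nu'$ elsewhere. For fixed $\nu$, the Lagrangian problem is an OCE with utility $u_\nu$ (Ben-Tal and Teboulle 2007). We need this standard duality in the following form.

**Proposition 1.** *Let $\mu$ be a distribution and let $W=(\psi')^{-1}(B/\lambda)$.*

1. *For each $\nu\ge0$, there is a unique $\eta$ such that $w_\mu^\nu=u_\nu'(\ell-\eta)$ is a density, and $w_\mu^\nu\le W$.*
2. *The function $D_\mu(\nu)=\mu(\phi(w_\mu^\nu))$ is continuous and nonincreasing. If each $h_\nu$ is $c_\nu$-strongly convex on $[0,W]$, then*
$$
\tfrac12(c_\nu+c_{\nu'})\,\mu\big((w_\mu^\nu-w_\mu^{\nu'})^2\big)\le(\nu'-\nu)\big(D_\mu(\nu)-D_\mu(\nu')\big).\tag{1}
$$
3. *Let $\nu_\mu=\min\{\nu\ge0:D_\mu(\nu)\le\rho\}$. Then $\nu_\mu\le B/\rho$, and $D_\mu(\nu_\mu)=\rho$ if $\nu_\mu>0$. The unique maximizer in Definition 1 is $w_\mu=w_\mu^{\nu_\mu}$.*

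We write $\nabla\mathcal L(\mu)=\mu(w_\mu g)$. This is a subgradient of $\mathcal L(\cdot\,;\mu)$ at $x$, and it is the gradient when the losses are differentiable.

## 3 Gradient Estimation for the $\chi^2$ Risk

The mini-batch estimator is $\hat g_n=\nabla\mathcal L(P_n)$. We study
$$
\mathsf V_n=\sup\mathrm{Var}(\hat g_n),\qquad
\mathsf E_n=\sup\mathbb E\|\hat g_n-\nabla\mathcal L(P)\|^2,\qquad
\mathsf E_n^*=\inf_{\hat g}\sup\mathbb E\|\hat g-\nabla\mathcal L(P)\|^2 .
$$
The suprema are over instances. The infimum is over estimators that know the loss and $x$, and observe $n$ samples. Clearly, $\mathsf V_n\le\mathsf E_n$ and $\mathsf E_n^*\le\mathsf E_n$.

**Separating the two multipliers.** We compare three weight functions:
$$
\tilde w=w_P,\qquad w^\circ=w_{P_n}^{\nu_P},\qquad \hat w=w_{P_n}.
$$
Thus $w^\circ$ uses the population multiplier but is normalized on the batch. Let $e=|P_n\tilde w-1|$ and $Z=P_n|\hat w-w^\circ|$. The next lemma holds for general $\phi$ and $\psi$.

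**Lemma 1.**

1. $P_n|w^\circ-\tilde w|=e$.
2. $\mathbb E\|\hat g_n-\nabla\mathcal L(P)\|^2\le3G^2\big(2P(\tilde w^2)/n+\mathbb EZ^2\big)$.
3. *If $\nu_{P_n}\ne\nu_P$, then every $\nu$ in the closed interval between them satisfies*
$$|D_{P_n}(\nu)-\rho|\le|D_{P_n}(\nu_P)-D_P(\nu_P)|.$$

For the rest of this section, $\phi=\psi$ is the $\chi^2$ function of Example 1. Define
$$
r=2\rho,\quad R=1+2\rho,\quad \beta=\frac B\lambda,\quad \kappa=\min\{R,1+\beta\},\quad \theta=\Big(\frac\beta R-1\Big)^+,\quad\bar\theta=\min\{\theta,1\}.
$$
With $s=1/(\lambda+\nu)$, the weights $w^\nu_\mu$ take the form $w_s=s(\ell-\tau_s)^+$ for a threshold $\tau_s$, and $W=1+\beta$. Let
$$
M(s)=\mu(w_s^2)=1+2D_\mu(\nu),\qquad U(s)=\mu\big([(w_s-2R)^+]^2\big).
$$
The constraint reads $M(s)\le R$. The following deterministic lemma bounds how far the weights can move while $M$ stays close to $R$.

**Lemma 2.** *Let $\mu$ have finite support. Let $0<s_1\le s_2\le1/\lambda$ and $0<\varepsilon\le R/2$, and suppose that $|M(s_i)-R|\le\varepsilon$ for $i=1,2$. Then*
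$$
\big(\mu|w_{s_2}-w_{s_1}|\big)^2\lesssim\frac{\varepsilon^2}{R\,(\varepsilon+U(s_i))},\qquad i=1,2.\tag{2}
$$
*If $\theta\le1$, then also*
$$
\big(\mu|w_{s_2}-w_{s_1}|\big)^2\lesssim\frac{\varepsilon^2}{rR}+\min\Big\{\theta^2r,\ \theta^4,\ \frac{\theta\varepsilon}R\Big\}.\tag{3}
$$

**The sharp rate.** Lemmas 1 and 2 give the upper bound in our main result.

**Theorem 3.** *For all $n\ge1$ and $B,G,\rho,\lambda>0$, each of $\mathsf V_n$, $\mathsf E_n$ and $\mathsf E_n^*$ lies between two universal positive multiples of $G^2\Phi_n$, where*
$$
\Phi_n=\min\Big\{1,\frac\kappa n\Big\}+\min\Big\{\bar\theta^2\rho,\ \ \bar\theta^4,\ \ \bar\theta\sqrt{\frac\rho n}+\frac{R\theta^2}n\Big\}.
$$

Since $\theta=0$ exactly when $\lambda\ge B/(1+2\rho)$, we obtain the answer to the question of Levy et al.

**Corollary 4.** *If $\lambda\ge B/(1+2\rho)$, then $\mathsf V_n\lesssim G^2(1+B/\lambda)/n$ for every $n$. If $\lambda<B/(1+2\rho)$, then $\mathsf V_n\asymp G^2\bar\theta\sqrt{\rho/n}$ for all sufficiently large $n$.*

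The limit $\rho\to\infty$ in Theorem 3 gives the known bound for the penalty alone, together with a matching lower bound. The limit $\lambda\to0$ gives a non-decaying term of order $\min\{\rho,1\}$. Table 2 lists the intermediate regimes.

**Table 2:** The order of $\Phi_n$ when $\rho$ is a constant.

| Range of $\theta$ | $[0,n^{-1/4}]$ | $[n^{-1/4},n^{-1/6}]$ | $[n^{-1/6},1]$ | $[1,n^{1/4}]$ | $[n^{1/4},n^{1/2}]$ | $[n^{1/2},\infty)$ |
|---|---|---|---|---|---|---|
| $\Phi_n$ | $1/n$ | $\theta^4$ | $\theta/\sqrt n$ | $1/\sqrt n$ | $\theta^2/n$ | $1$ |

**Remark 1.** The slow rate arises as follows. Suppose a high-loss group has probability close to $1/R$. Conditioning on this group uses almost the whole divergence budget, and the adversary chooses to do so when the loss gap exceeds $\lambda R$. On a batch, the leftover budget fluctuates by about $n^{-1/2}$. A tilt of size $t$ within the group costs about $t^2$, so the tilt fluctuates by about $n^{-1/4}$.

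**Remark 2.** The weights of the unconstrained problem have mean one and lie in $[1-a,1-a+\beta]$ for some $a\in[0,1]$. Their variance is therefore at most $a(\beta-a)$. For $\rho\ge1/2$ and $\theta=0$, this is at most $r$. Hence, for such radii, the $1/n$ rate holds only when the constraint is redundant.

For $\rho<1/2$, there is a window $\sqrt{8\rho}<\beta\le1+2\rho$ in which the constraint can bind and the rate is still $1/n$. For example, it binds when $\ell$ is uniform on $\{0,B\}$.

## 4 Gradient Estimation for General Divergences

We return to general $\phi$ and $\psi$. Conditioning on an event of probability $1/y$ has $\phi$-divergence
$$
f(y)=\frac{\phi(y)}y+\Big(1-\frac1y\Big)\phi(0),\qquad y\ge1.
$$
We have $f(1)=0$ and $f(y)\to\infty$. By strict convexity, $f'(y)=(y\phi'(y)-\phi(y)+\phi(0))/y^2>0$. Let $R>1$ solve $f(R)=\rho$, and define the *critical loss range*
$$
B_c=\lambda\big(\psi'(R)-\psi'(0+)\big)\in(0,\infty].
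$$
In the $\chi^2$ case, $R=1+2\rho$ and $B_c=\lambda R$, in agreement with Section 3.

**Theorem 5.** *Fix $\phi,\psi,\rho,\lambda$ and $B$, and let $n\to\infty$.*

1. *If $B<B_c$, then $\mathsf V_n$ and $\mathsf E_n$ are $\Theta(G^2/n)$.*
2. *If $B>B_c$, then $\mathsf V_n$ and $\mathsf E_n$ are $\Theta(G^2/\sqrt n)$.*

The Kullback–Leibler penalty has $\psi'(0+)=-\infty$, and hence $B_c=\infty$. It restores the $1/n$ rate for every $\lambda>0$ under each constraint in Example 2. The constant in this rate depends on $\lambda$.

## 5 Gradient Oracles with Small Bias

For stochastic gradient descent with a nearly unbiased oracle, the standard bound on the number of samples is proportional to the cost per call times the second moment. We now determine how this product behaves for the $\chi^2$ risk.

A *$(\delta,K,\Gamma)$-oracle* is a randomized procedure that draws samples from $P$ sequentially and returns a vector $\hat g$. On every instance, it must use at most $K$ samples in expectation and satisfy
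$$
\|\mathbb E\hat g-\nabla\mathcal L(P)\|\le G\delta,\qquad\mathbb E\|\hat g\|^2\le G^2\Gamma^2 .
$$
Let $\mathrm{Work}(\delta)$ be the infimum of $K\Gamma^2$ over such oracles.

**Theorem 6.** *Consider the $\chi^2$ risk with $\rho,\lambda,B$ fixed, and let $\delta\to0$. If $\lambda\ge B/(1+2\rho)$, then $\mathrm{Work}(\delta)=O(\log^2(1/\delta))$. Otherwise, $\mathrm{Work}(\delta)=\Theta(\delta^{-2})$.*

The upper bounds use the randomized multilevel construction of Rhee and Glynn (2015) and Blanchet and Glynn (2015), which Levy et al. (2020) applied to DRO. The lower bound covers every debiasing scheme.

## 6 Conclusions

We determined the variance of the mini-batch gradient, and the minimax error of gradient estimation, for the constrained and penalized $\chi^2$ risk. Both change from order $1/n$ to order $1/\sqrt n$ when $\lambda$ falls below $B/(1+2\rho)$. We located the same transition for general divergences and derived its effect on low-bias oracles. For general divergences, we have not tracked the constants or treated the case $B=B_c$. Our lower bounds concern gradient estimation, and do not restrict optimization methods that avoid estimating the gradient.

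---

# Supplementary Material

## Organization of the supplementary material

Appendix A proves the characterization of the weights. Appendix B proves the results of Section 3, with the upper bound first. Appendices C and D prove Theorems 5 and 6.

## A Characterization of the optimal weights

### A.1 Proof of Proposition 1

The function $u_\nu'$ is continuous, nondecreasing, and strictly increasing where it is positive. Also, $u_\nu'(0)=1$. Hence $\mu(u_\nu'(\ell-\eta))$ is at least $1$ at $\eta=0$, at most $1$ at $\eta=B$, and equal to $1$ at exactly one $\eta$. Since $h_\nu'\ge\lambda\psi'$ on $[1,\infty)$, we have $w^\nu_\mu\le u_\nu'(B)\le W$.

Let $F_\nu(w)=\mu(w\ell-h_\nu(w))$. At each sample point, $w^\nu_\mu$ is the unique maximizer of $w(\ell-\eta)-h_\nu(w)$ over $w\ge0$. It is therefore the unique maximizer of $F_\nu$ among densities. By strong concavity, every density $w\le W$ satisfies
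$$
F_\nu(w^\nu_\mu)-F_\nu(w)\ge\tfrac12c_\nu\,\mu\big((w-w^\nu_\mu)^2\big).
$$
Taking $w=w_\mu^{\nu'}$, and adding the same inequality with $\nu$ and $\nu'$ exchanged, gives (1).

We may take $c_\nu=\lambda\inf_{(0,W]}\psi''>0$. Then (1) shows that $D_\mu$ is nonincreasing. Since $D_\mu$ is bounded, it also shows that $\nu\mapsto w_\mu^\nu$ is continuous in $L_2(\mu)$. As $\phi$ is Lipschitz on $[0,W]$, the function $D_\mu$ is continuous.

Finally, $F_\nu(w^\nu_\mu)\ge F_\nu(1)\ge0$ gives $\nu D_\mu(\nu)\le B$, so $\nu_\mu\le B/\rho$. By continuity, $\nu_\mu(D_\mu(\nu_\mu)-\rho)=0$. The objective value of any feasible $w$ is at most $F_{\nu_\mu}(w)+\nu_\mu\rho$, with equality for $w_\mu$. Thus $w_\mu$ is the unique maximizer. ∎

## B Gradient estimation for the $\chi^2$ risk

### B.1 Proof of Lemma 1

Both $w^\circ$ and $\tilde w$ have the form $u_{\nu_P}'(\ell-\eta)$, so their difference has a constant sign. This gives $P_n|w^\circ-\tilde w|=|P_nw^\circ-P_n\tilde w|=e$.

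For the second claim, write
$$
\hat g_n-\nabla\mathcal L(P)=P_n\big((\hat w-w^\circ)g\big)+P_n\big((w^\circ-\tilde w)g\big)+(P_n-P)(\tilde wg).
$$
The first two terms have norms at most $GZ$ and $Ge$, and $\mathbb Ee^2\le P(\tilde w^2)/n$. The third has second moment at most $G^2P(\tilde w^2)/n$.

For the third claim, we use Proposition 1. If $\nu_{P_n}>\nu_P$, then $D_{P_n}(\nu_{P_n})=\rho$, and
$$D_P(\nu_P)\le\rho\le D_{P_n}(\nu)\le D_{P_n}(\nu_P).$$
If $\nu_{P_n}<\nu_P$, then $D_P(\nu_P)=\rho$, and $D_{P_n}(\nu_P)\le D_{P_n}(\nu)\le\rho$. The claim follows in both cases. ∎

### B.2 Proof of Lemma 2

Write $Y=\mu|w_{s_2}-w_{s_1}|$. Since $M$ is monotone, $|M-R|\le\varepsilon\le R/2$ on all of $[s_1,s_2]$.

**Part I: motion of the weights.** The threshold $\tau_s$ solves $\mu((\ell-\tau_s)^+)=1/s$, so it is continuous and increasing in $s$. The active set $A_s=\{\ell>\tau_s\}$ therefore shrinks as $s$ grows, and changes finitely often. Let $p=p(s)=\mu(A_s)>0$.

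On $A_s$, we have $w_s=1/p+s(\ell-\bar\ell)$, where $\bar\ell$ is the mean of $\ell$ on $A_s$. Between changes of the active set, it follows that
$$
s\,\partial_sw_s=(w_s-1/p)\mathbf 1_{A_s}.
$$
Define
$$
m=\mu\big(|w_s-1/p|\mathbf 1_{A_s}\big),\qquad v=\mu\big((w_s-1/p)^2\mathbf 1_{A_s}\big)=M-1/p.
$$
Then $sM'=2v$. Since $w_s$ is continuous in $s$,
$$
Y\le\int_{s_1}^{s_2}m\,\frac{ds}s,\qquad\int_{s_1}^{s_2}v\,\frac{ds}s\le\varepsilon.\tag{4}
$$
We always have $m\le2$ and $m\le\sqrt{pv}$. If $p\ge4/R$, then $v\ge R/4$. Considering the two ranges of $p$ separately gives
$$
m\le\frac{8v}R\ \text{ when }p\ge\frac4R,\qquad\text{and}\qquad m\le4\sqrt{v/R}\ \text{ always}.\tag{5}
$$

**Part II: proof of (2).** We first show that $Y^2\le32\varepsilon/R$. If $p(s_2)\ge4/R$, then $p\ge4/R$ throughout. In that case (4) and (5) give $Y\le8\varepsilon/R$, which suffices.

Suppose instead that $p(s_2)<4/R$, and let $d=w_{s_2}-w_{s_1}$. Apply (1) with $c_\nu=\lambda+\nu$. Since $|\nu-\nu'|\le c_\nu+c_{\nu'}$, we obtain $\mu(d^2)\le M(s_2)-M(s_1)\le2\varepsilon$. The function $d$ has mean zero, and $d^+$ vanishes outside $A_{s_2}$. Hence
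$$
Y^2=4\,\mu(d^+)^2\le4p(s_2)\,\mu(d^2)\le32\varepsilon/R.
$$
This proves (2) when $U(s_i)\le4\varepsilon$.

Now let $U(s_i)>4\varepsilon$. Since $1/p\le M\le2R$, we have $U\le v$ and
$$
sU'=2\mu\big((w_s-2R)^+(w_s-1/p)\big)\in[0,2v].
$$
By (4), $U$ varies by at most $2\varepsilon$ on $[s_1,s_2]$. Thus $v\ge U(s_i)/2$ throughout, and (5) gives $m\le4v\sqrt{2/(RU(s_i))}$. Integrating yields $Y^2\le32\varepsilon^2/(RU(s_i))$, which proves (2).

**Part III: proof of (3).** Split $[s_1,s_2]$ into the interval $I_1$ where $p=1$ and the interval $I_2$ where $p<1$. Let $Y_j=\int_{I_j}m\,ds/s$.

On $I_1$, we have $v=M-1$. Hence $s(\sqrt v)'=\sqrt v$ and $|\sqrt v-\sqrt r|\le\varepsilon/\sqrt r$. By (5),
$$Y_1\le8\varepsilon/\sqrt{rR}.$$

On $I_2$, some point is inactive, so $\tau_s\ge0$. Therefore
$$
R-\varepsilon\le M\le\max w_s\le sB\le\beta\le R(1+\theta).
$$
This confines $s$ to a short interval on the logarithmic scale:
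$$
\Lambda:=\int_{I_2}\frac{ds}s\le\log\frac{1+\theta}{1-\varepsilon/R}\le\theta+\frac{2\varepsilon}R .
$$
We bound $Y_2$ in three ways.

First, (4), (5) and the Cauchy–Schwarz inequality give
$$Y_2^2\le16\Lambda\varepsilon/R\lesssim\theta\varepsilon/R+\varepsilon^2/R^2.$$

Second,
$$
m=2\mu\big((w_s-1/p)^+\big)\le2p\big(R(1+\theta)-1/p\big)\le2p(R\theta+\varepsilon+v).
$$
We use this when $p<4/R$, and (5) otherwise, to get $m\le8\theta+8(\varepsilon+v)/R$. Hence
$$Y_2\le8\Lambda(\theta+\varepsilon/R)+8\varepsilon/R\lesssim\theta^2+\varepsilon/R.$$

Third, $v\le M-1\le r+\varepsilon$. By (5) and the inequality $\varepsilon\le r+\varepsilon^2/r$,
$$
Y_2^2\le\frac{16\Lambda^2(r+\varepsilon)}R\lesssim\frac{\theta^2(r+\varepsilon)}R+\frac{\varepsilon^2}{R^2}\lesssim\theta^2r+\frac{\varepsilon^2}{rR}.
$$
Since $Y\le Y_1+Y_2$ and $r\le R$, these bounds prove (3). ∎

### B.3 Proof of Theorem 3: upper bound

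It suffices to bound $\mathsf E_n$. The error never exceeds $2G$, so we may assume that $n\ge\kappa$. Feasibility and the bound $\tilde w\le1+\beta$ give $P(\tilde w^2)\le\kappa$. By Lemma 1, it remains to prove that $\mathbb EZ^2\lesssim\Phi_n$.

If $R\ge1+\beta$, then $M\le1+\beta\le R$ for every distribution. Both multipliers then vanish, and $Z=0$. We therefore assume that $\kappa=R\le n$.

**Part I: fluctuation of the constraint.** Split $\tilde w^2=H+T$, where $T=[(\tilde w-2R)^+]^2$. Both $H$ and $T$ are nondecreasing functions of $\tilde w$, and $H$ is $4R$-Lipschitz. Since $\tilde w-2R\le\beta-R\le R\theta$, the function $T$ is $2R\theta$-Lipschitz on the range of $\tilde w$, and $T\le R^2\theta^2$. Define
$$
\varepsilon_1=6Re+|(P_n-P)H|,\qquad\varepsilon_2=|(P_n-P)T|,\qquad\varepsilon=\varepsilon_1+\varepsilon_2.
$$
As $\mathrm{Var}_P(\tilde w)\le r$, we have
$$
\mathbb E\varepsilon_1^2\lesssim\frac{R^2r}n,\qquad\mathbb E\varepsilon_2^2\le\frac{R^2\theta^2}n\min\{4r,\,PT\}.\tag{6}
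$$

Let $s^*=1/(\lambda+\nu_P)$, and let $M$ and $U$ refer to $\mu=P_n$. We claim that, on the event $\{\varepsilon\le R/2\}$,
$$
|M(s^*)-P(\tilde w^2)|\le\varepsilon,\qquad U(s^*)+\varepsilon\ge PT.\tag{7}
$$
To see this, let $N_j(\tau)=P_n\big([s^*(\ell-\tau)^+]^j\big)$ and $p=P_n(\ell>\tau)$. Except at finitely many points, $N_1'=-s^*p$ and $N_2'=-2s^*N_1$. Where $N_1>0$, the Cauchy–Schwarz inequality gives
$$
(N_2/N_1^2)'=2s^*(pN_2-N_1^2)/N_1^3\ge0.
$$
Thus $N_2$ and $N_2/N_1^2$ are monotone in opposite directions. At the threshold of $w^\circ$, both equal $M(s^*)$. Hence $M(s^*)$ lies between their values at the threshold of $\tilde w$, which are $P_n(\tilde w^2)$ and $P_n(\tilde w^2)/(P_n\tilde w)^2$.

On our event, $e\le1/12$ and $P_n(\tilde w^2)\le3R/2$. It follows that
$$
|M(s^*)-P_n(\tilde w^2)|\le\tfrac32R\cdot3e\le6Re,
$$
which gives the first part of (7).

When $\tilde w$ is replaced by $w^\circ$, all the weights move in one direction, so $H$ and $T$ change with the same sign. Therefore $|U(s^*)-P_nT|\le|M(s^*)-P_n(\tilde w^2)|\le6Re$, which gives the second part.

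Suppose that $\varepsilon\le R/2$ and $\nu_{P_n}\ne\nu_P$. By (7) and Lemma 1(3), Lemma 2 applies to the interval with endpoints $s^*$ and $1/(\lambda+\nu_{P_n})$, and so bounds $Z$. If $\varepsilon=0$, applying it with arbitrarily small positive values gives $Z=0$. If the two multipliers agree, then $Z=0$ as well.

**Part II: the case $\theta\le1$.** By (3),
$$
Z^2\lesssim\frac{\varepsilon^2}{rR}+\min\Big\{\theta^2r,\ \theta^4,\ \frac{\theta\varepsilon}R\Big\}.
$$
This also holds when $\varepsilon>R/2$, because $Z\le2$. By (6), $\mathbb E\varepsilon^2\lesssim R^2r/n$. Hence
$$
\mathbb EZ^2\lesssim\frac Rn+\min\Big\{\theta^2r,\ \theta^4,\ \theta\sqrt{\frac rn}\Big\}\lesssim\Phi_n.
$$

**Part III: the case $\theta>1$.** By (2) and (7), with the convention $0/0=0$,
$$
RZ^2\lesssim\frac{\varepsilon^2}{\max\{\varepsilon,PT\}}\le2\varepsilon_1+\frac{2\varepsilon_2^2}{PT}.
$$
This also holds when $\varepsilon>R/2$, because $Z\le2$ and $PT\le R$. By (6),
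$$\mathbb EZ^2\lesssim\sqrt{r/n}+R\theta^2/n.$$
In addition, $Z\le2$ and $Z\le P_n|\hat w-1|+P_n|\tilde w-1|+e$. Each term in this sum has second moment at most $r$, so $\mathbb EZ^2\lesssim\min\{r,1\}$. Together, the two bounds give $\mathbb EZ^2\lesssim\Phi_n$. ∎

### B.4 Proof of Theorem 3: lower bounds

By scaling, we take $G=1$. Our instances have finitely many atoms. The loss is $\ell(x;\xi)=\ell(\xi)+xg(\xi)$ on a short real interval around $x=0$. We always have $g(\xi)=0$ when $\ell(\xi)\in\{0,B\}$, so the loss stays in $[0,B]$.

We use three standard facts.

* **(F1)** If the events $\{X\le a\}$ and $\{X\ge a+\Delta\}$ both have probability at least $q$, then $\mathrm{Var}(X)\ge q\Delta^2/4$.
* **(F2)** If $\nabla\mathcal L(P)$ and $\nabla\mathcal L(P')$ differ by at least $\Delta$, and $\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le3/4$, then $\mathsf E_n^*\ge\Delta^2/32$. Moreover,
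$$\mathrm{TV}(P^{\otimes n},P'^{\otimes n})^2\le\frac n2\sum_\xi\frac{(P'(\xi)-P(\xi))^2}{P(\xi)}.$$
These follow from Le Cam's two-point bound and Pinsker's inequality (Tsybakov 2009, Chapter 2).
* **(F3)** A $\mathrm{Binomial}(n,p)$ variable with $p\ge1/n$ is at least its mean with probability at least $1/4$. Greenberg and Mohri (2014) prove this for $p>1/n$, and the case $p=1/n$ is immediate.

We have $\Phi_n\le A_1+A_2+A_3$, where
$$
A_1=\min\Big\{1,\frac\kappa n\Big\},\quad A_2=\min\Big\{\bar\theta^2r,\ \bar\theta^4,\ \bar\theta\sqrt{\frac rn}\Big\},\quad A_3=\min\Big\{\bar\theta^2r,\ \bar\theta^4,\ \frac{R\theta^2}n\Big\}.
$$
We show that $\min\{\mathsf V_n,\mathsf E_n^*\}\gtrsim A_j$ for each $j$.

**Part I: the term $A_1$.** Take an atom with loss $0$ and gradient $0$, and two atoms with loss $B/2$ and gradients $\pm1$. Suppose that a distribution gives the latter two a total mass $p\ge1/\kappa$. They receive equal weights. Solving the resulting scalar quadratic problem shows that their total reweighted mass is
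$$
Q=\min\Big\{1,\ \ p+\tfrac12\beta p(1-p),\ \ p+\sqrt{rp(1-p)}\Big\}.
$$
Since $\beta p\ge1-p$ and $rp\ge1-p$, we have $Q\ge p+(1-p)^2/2\ge1/2$.

Let $\pi=1/\min\{\kappa,n\}$, and let $P$ give mass $\pi/2$ to each of these two atoms. Let $N$ count the samples that fall on them. Given $N\ge1$, the estimator is $Q$ times the mean of $N$ independent signs, where $Q$ is evaluated at $p=N/n$. By (F3) and Markov's inequality, $n\pi\le N\le8n\pi$ with probability at least $1/8$. Hence $\mathsf V_n\gtrsim1/(n\pi)=A_1$.

Let $P'$ give these atoms the masses $\pi(1\pm t)/2$, where $t=(n\pi)^{-1/2}$. The sum in (F2) equals $1/n$, and the gradients differ by $Qt\ge t/2$. Hence $\mathsf E_n^*\gtrsim A_1$.

This completes the proof when $\theta=0$. From now on $\theta>0$, so $B=\lambda R(1+\theta)$ and $\kappa=R$.

**Part II: a family with four atoms.** Let $0<t\le\bar\theta/8$ and $b=\lambda R(1+\bar\theta/2)$, so that $b(1+t)<B$. Consider the following atoms.

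| Atom | $0$ | $-$ | $+$ | $*$ |
|---|---|---|---|---|
| Loss | $0$ | $b(1-t)$ | $b(1+t)$ | $B$ |
| Gradient | $0$ | $-1$ | $1$ | $0$ |

For a distribution $\mu$ with masses $p_0,p_-,p_+,p_*$, define
$$
p=p_++p_-,\qquad\sigma=Rp-1,\qquad z=(p_+-p_-)/p .
$$
Call $\mu$ *balanced* if $|\sigma|\le1/2$ and $|z|\le t\bar\theta/16$.

**Lemma 7.** *Let $\mu$ be balanced.*

1. *If $p_*=0$ and $\sigma\ge t^2(1+\bar\theta/2)^2$, then $\nabla\mathcal L(\mu)\ge t+3t\bar\theta/8$.*
2. *If $p_*=0$ and $\sigma\le t^2$, then $\nabla\mathcal L(\mu)\le t+t\bar\theta/8$.*
3. *If $\theta\ge8$, $p_*\ge1/n$ and $\sigma<R\theta^2/(12n)$, then $\nabla\mathcal L(\mu)\le t+t\bar\theta/8$.*

*Proof.* Write the optimal weights as $w=s(\ell-\tau)^+$. Let $M=\mu(w^2)$, $y=psb$ and $Q=p_+w_++p_-w_-\le1$. Substituting $p_\pm=p(1\pm z)/2$ gives
$$
\nabla\mathcal L(\mu)=Qz+\tfrac12p(w_+-w_-)(1-z^2).\tag{8}
$$
Here $\frac12p(w_+-w_-)\le yt$, with equality if $w_->0$.

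If $y\le1/(1-|z|)$, then (8) is at most $t+2|z|\le t+t\bar\theta/8$. This condition on $y$ holds when $\tau<0$, since then $1\ge Q\ge y(1+tz)$. In claims 2 and 3, we may therefore assume that $\tau\ge0$, that is, $w_0=0$.

Suppose that $p_*=0$. Then $w_->0$. Otherwise, $w_0=w_-=0$ and $w_+\le2sbt\le3Rt$, which gives $1=p_+w_+\le3t(1+\sigma)<1$. Consequently,
$$
pM=p\,p_0w_0^2+Q^2+y^2t^2(1-z^2).\tag{9}
$$

*Claim 1.* If $s=1/\lambda$, then $y=(1+\sigma)(1+\bar\theta/2)\ge1+\bar\theta/2$. Otherwise, $M=R$. Since $pw_0\le Q$ and $p_0w_0=1-Q$, equation (9) gives $1+\sigma\le Q+y^2t^2$. Thus $y\ge1+\bar\theta/2$ in this case too. By (8),
$$\nabla\mathcal L(\mu)\ge t(1+\bar\theta/2)-2|z|\ge t+3t\bar\theta/8.$$

*Claim 2.* We have $Q=1$ and $pM\le1+\sigma\le1+t^2$. By (9), $y^2(1-z^2)\le1$, so $y\le1/(1-|z|)$.

*Claim 3.* If $w_+=0$, then the gradient is zero. It therefore suffices to rule out that $w_+>0$ and $y>1$. In that case,
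$$
w_*\ge s\big(B-b(1+t)\big)=\frac yp\Big(\frac{2(1+\theta)}3-1-t\Big)\ge\frac\theta{2p}\ge\frac4p.
$$
Using $Q=1-p_*w_*$ and $p\le3/(2R)$, we obtain
$$
1+\sigma\ge pM\ge Q^2+p\,p_*w_*^2\ge1+\tfrac12p\,p_*w_*^2\ge1+\frac{\theta^2}{8np}\ge1+\frac{R\theta^2}{12n}.
$$
This contradicts the assumption on $\sigma$. ∎

Every population distribution below has $z=0$ and $0\le\sigma\le\min\{1/4,r/2\}$. Denote the corresponding quantities for $P_n$ by hats. Then
$$
\mathrm{Var}(\hat\sigma)=\frac{(1+\sigma)(r-\sigma)}n\le\frac{2r}n,\qquad\mathbb E(\hat p_+-\hat p_-)^2=\frac pn\le\frac2{Rn}.\tag{10}
$$
If $|\hat\sigma|\le1/2$, then $|\hat z|\le2R|\hat p_+-\hat p_-|$. Let $C_0=2^{16}$, and suppose that
$$
t^2\bar\theta^2\ge C_0R/n.\tag{11}
$$
By Chebyshev's inequality, $P_n$ then fails to be balanced with probability at most $(32+2048)/C_0<1/16$. We will also have $t^2\le r$. Under (11), it follows that $p\ge1/R\ge1/n$ and $1-p\ge r/(2R)\ge1/n$.

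**Part III: the term $A_2$.** Choose $t$ so that $t^2\bar\theta^2=A_2/100$. Then $t\le\bar\theta/10$ and $t^2\le r/100$. If (11) fails, then $A_2\lesssim A_1$, and Part I suffices. We therefore assume (11).

Let $P$ and $P'$ have $p_*=0$ and $z=0$, with $\sigma=t^2$ and $\sigma'=t^2(1+\bar\theta/2)^2$, respectively. The sum in (F2) equals
$$
\frac{(\sigma'-\sigma)^2}{(1+\sigma)(r-\sigma)}\le\frac{4t^4\bar\theta^2}r\le\frac4{10^4\,n}.
$$
Thus $\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le1/16$. By Lemma 7, the two gradients differ by at least $t\bar\theta/4$. Hence $\mathsf E_n^*\gtrsim A_2$.

For the variance, apply (F3) to the number of samples on the atom $0$. Under $P$, the event $\{\hat\sigma\le\sigma\}$ has probability at least $1/4$. Similarly, $\{\hat\sigma\ge\sigma'\}$ has probability at least $1/4$ under $P'$, and hence at least $3/16$ under $P$. After we discard the unbalanced batches, both events have probability at least $1/8$ under $P$. Lemma 7 and (F1) give $\mathsf V_n\gtrsim A_2$.

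**Part IV: the term $A_3$.** If $\theta<8$, then $A_3\lesssim A_1$. Let $\theta\ge8$, so that $\bar\theta=1$, and set $t^2=A_3/100$. If $t^2<C_0(R/n+\sqrt{r/n})$, then $A_3\lesssim A_1+A_2$, because $A_3\le\min\{r,1\}$. We therefore assume the reverse inequality, which implies (11) and $n\ge2$.

Let $P$ have $p_*=0$, $z=0$ and $\sigma=4t^2$. Obtain $P'$ from $P$ by moving mass $1/n$ from the atom $0$ to the atom $*$. Then
$$\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le1-(1-1/n)^n\le3/4.$$
Every value in $[3t^2,5t^2]$ meets the conditions on $\sigma$ in both claim 1 and claim 3 of Lemma 7. The two gradients thus differ by at least $t/4$, and $\mathsf E_n^*\gtrsim A_3$.

By (10), a batch from $P'$ is balanced and has $\hat\sigma\in[3t^2,5t^2]$ with probability at least $7/8$. It misses the atom $*$ with probability at least $1/4$, and contains it with probability at least $1/2$. Claims 1 and 3, together with (F1), give $\mathsf V_n\gtrsim A_3$. ∎

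## C Gradient estimation for general divergences

### C.1 Proof of Theorem 5

In this section, constants may depend on $\phi,\psi,\rho,\lambda$ and $B$, and we take $G=1$. The instance with constant loss $B/2$ and gradient uniform on $\{\pm1\}$ shows that $\mathsf V_n\ge1/n$.

**Part I: an upper bound for every $B$.** Let $\varepsilon=|D_{P_n}(\nu_P)-D_P(\nu_P)|$. Since $\phi$ is Lipschitz on $[0,W]$, Lemma 1(1) gives
$$\varepsilon\lesssim e+|(P_n-P)\phi(\tilde w)|.$$
Hence $\mathbb E\varepsilon^2\lesssim1/n$. By (1) and Lemma 1(3),
$$
Z^2\le P_n\big((\hat w-w^\circ)^2\big)\lesssim|\nu_{P_n}-\nu_P|\,\varepsilon.\tag{12}
$$
Both multipliers are at most $B/\rho$, so Lemma 1(2) gives $\mathsf E_n\lesssim n^{-1/2}$.

**Part II: the upper bound for $B<B_c$.** It suffices to show that $Z^2\lesssim\varepsilon^2$. Choose $R'\in(1,R)$ and $\underline w\in(0,1)$ such that
$$\lambda\big(\psi'(R')-\psi'(\underline w)\big)>B.$$
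If $\varepsilon>\rho-f(R')$, then the claim follows from $Z\le2$. If the multipliers agree, then $Z=0$. In the remaining case, Lemma 1(3) gives $D_{P_n}(\nu)\ge f(R')$ for every $\nu$ between the multipliers. Fix such a $\nu$, and write $w=w_{P_n}^\nu$.

A density bounded by $y$ has divergence at most $f(y)$, because $\phi$ lies below its chord on $[0,y]$. Hence some sample has weight at least $R'$, and at that sample $\ell-\eta\ge h_\nu'(R')$. A sample with weight at most $\underline w$ would have $\ell-\eta\le h_\nu'(\underline w)$. The two losses would then differ by more than $B$, which is impossible. All the sample weights therefore lie in $[\underline w,W]$. On this interval, $\phi''$ and $h_\nu''$ are bounded above and away from zero.

The implicit function theorem now applies to the equations $h_\nu'(w)=\ell-\eta$ and $P_nw=1$. With dots denoting derivatives in $\nu$, it gives $h_\nu''(w)\dot w=-(\phi'(w)+\dot\eta)$ and $P_n\dot w=0$. Therefore
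$$
-D_{P_n}'(\nu)=P_n\Big(\frac{(\phi'(w)+\dot\eta)^2}{h_\nu''(w)}\Big)\gtrsim\mathrm{Var}_{P_n}(\phi'(w))\gtrsim P_n\big((w-1)^2\big)\gtrsim D_{P_n}(\nu)\ge f(R').
$$
Integrating between the multipliers gives $|\nu_{P_n}-\nu_P|\lesssim\varepsilon$. By (12), $Z^2\lesssim\varepsilon^2$.

**Part III: the lower bound for $B>B_c$.** In this case $\psi'(0+)$ is finite. Choose $b\in(B_c,B)$ and $\nu_0>0$ such that
$$h_{\nu_0}'(R)-h_{\nu_0}'(0+)<b.$$
The same inequality then holds for all $\nu\in[0,\nu_0]$.

Let $n$ be large, and let $t=n^{-1/4}$. Take an atom with loss $0$, gradient $0$ and mass $1-1/R$. Take two further atoms with losses $b\pm t$, gradients $\pm1$ and mass $1/(2R)$ each. For a batch, define $p$ and $z$ as in Section B.4, and let $X=\sqrt n(p-1/R)$. We consider batches with $X$ in a fixed bounded set and $|z|\le n^{-1/3}$. All $o(1)$ terms below are uniform over these batches and over $\nu\in[0,\nu_0]$.

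For small $d>0$, the weights $w_0=0$ and $w_\pm=1/p\pm d(1\mp z)/2$ form a density. By the intermediate value theorem, the equation $h_\nu'(w_+)-h_\nu'(w_-)=2t$ has a solution
$$
d_\nu=\frac{2t\,(1+o(1))}{h_\nu''(R)}.
$$
Set $\eta=b+t-h_\nu'(w_+)$. For large $n$, we have $-\eta=h_\nu'(R)-b+o(1)<h_\nu'(0+)$. These weights therefore equal $u_\nu'(\ell-\eta)$, so they are $w_{P_n}^\nu$.

Expanding $\phi$ about $1/p$ gives
$$
D_{P_n}(\nu)=f(1/p)+\tfrac18\big(\phi''(R)+o(1)\big)\,p\,d_\nu^2(1-z^2).
$$
With $a_1=R^2f'(R)$ and $a_2=\phi''(R)/(8R)$, this becomes
$$
\sqrt n\big(D_{P_n}(\nu)-\rho\big)=-a_1X+a_2(d_\nu/t)^2+o(1).\tag{13}
$$
Fix a compact interval $J$ of positive length inside
$$
\Big(\frac{4a_2}{a_1h_{\nu_0}''(R)^2},\ \frac{4a_2}{a_1h_0''(R)^2}\Big).
$$
For $X\in J$ and large $n$, equation (13) gives $D_{P_n}(0)>\rho>D_{P_n}(\nu_0)$. Thus $\nu_{P_n}\in(0,\nu_0)$, and the left side of (13) vanishes at $\nu_{P_n}$. At this multiplier, $\hat g_n=z+\frac12p\,d_\nu(1-z^2)$, so
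$$
n^{1/4}\hat g_n=\frac1{2R}\sqrt{\frac{a_1X}{a_2}}+o(1).
$$
By the central limit theorem, $X$ has a nondegenerate Gaussian limit. Also, $|z|\le n^{-1/3}$ with probability tending to one. Applying (F1) to two disjoint closed subintervals of $J$, each of positive length, gives $\mathsf V_n\gtrsim n^{-1/2}$. ∎

## D Gradient oracles with small bias

### D.1 Proof of Theorem 6

In this section, constants may depend on $\rho,\lambda$ and $B$, and we take $G=1$.

**Upper bounds.** By Theorem 3, $\mathsf E_n\le Cn^{-\alpha}$, where $\alpha=1$ if $\theta=0$ and $\alpha=1/2$ otherwise. Let $J$ be the least nonnegative integer with $C2^{-\alpha J}\le\delta^2$.

Set $\Delta_0=\hat g_1$. For $j\ge1$, set $\Delta_j=\hat g_{2^j}-\hat g_{2^{j-1}}$, where the second estimator uses the first half of the batch. Then $\mathbb E\|\Delta_j\|^2\lesssim2^{-\alpha j}$.

The oracle draws $j\in\{0,\dots,J\}$ with probability $q_j\propto2^{-(1+\alpha)j/2}$ and returns $\Delta_j/q_j$. Its mean is $\mathbb E\hat g_{2^J}$, so its bias is at most $\delta$. Furthermore,
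$$
K\Gamma^2\lesssim\Big(\sum_jq_j2^j\Big)\Big(\sum_j\frac{2^{-\alpha j}}{q_j}\Big)=\Big(\sum_{j=0}^J2^{(1-\alpha)j/2}\Big)^2 .
$$
For $\alpha=1$, this equals $(J+1)^2=O(\log^2(1/\delta))$. For $\alpha=1/2$, it is $O(2^{J/2})=O(\delta^{-2})$.

**Lower bound.** Let $\theta>0$. For all large $n$, Part III of Section B.4 gives distributions $P$ and $P'$ with $\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le1/16$. Their gradients differ by at least $cn^{-1/4}$, for a constant $c>0$. Take $n=\lfloor(c/(4\delta))^4\rfloor$, so that this gap is at least $4\delta$.

Consider any $(\delta,K,\Gamma)$-oracle. An instance with $g\equiv1$ shows that $\Gamma\ge1-\delta$. If $K>n/16$, then $K\Gamma^2\gtrsim\delta^{-4}$, and we are done.

Otherwise, average $N=\lfloor n/(16K)\rfloor\ge1$ independent calls, and abort if they request more than $n$ samples in total. By Markov's and Chebyshev's inequalities, with probability at least $7/8$ there is no abort and the error is at most $\delta+4\Gamma/\sqrt N$.

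If $4\Gamma/\sqrt N<\delta$, then choosing the nearer of the two gradients distinguishes $P$ from $P'$ with error probability at most $1/8$ under each. This contradicts the bound on the total variation distance. Hence $\Gamma^2\ge N\delta^2/16$, and
$$K\Gamma^2\gtrsim n\delta^2\gtrsim\delta^{-2}.$$
∎
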